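# THE NUMBER OF ESTIMATING EQUATIONS NEEDED FOR WEAK CONTINUITY AND HIGH BREAKDOWN AT THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose location and scatter are read off from a weakly continuous root of $r$ bounded, continuous, nondegenerate estimating equations, with auxiliary parameters allowed. We require bounded bias within total variation distance $\epsilon$ of the $d$-variate normal model. For affine equivariant systems the least such $r$ has exact order $d^4$ if $0<\epsilon<1/3$, $d^8$ if $1/3<\epsilon<7/15$, and $d^{12}$ if $7/15<\epsilon<1/2$. Without equivariance the orders are the same up to logarithmic factors. For equivariant systems and $1/d<\epsilon<1/6$ the least $r$ is asymptotic to $d^4/24$, which is attained by an explicit estimator of Huber type. The lower bounds allow redescending equations and any rule for choosing among their roots.

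2020 *Mathematics subject classification*: primary 62G35; secondary 62H12.
*Keywords and phrases*: M-functionals, weak continuity, breakdown point, multivariate scatter.

## 1. Introduction

Hampel [11] proposed two criteria of robustness, weak continuity and the breakdown point. For a functional defined by estimating equations

$$K_G(T[G])=\int\psi(x,T[G])\,dG(x)=0,\tag{1.1}$$

Clarke [1, 2] showed that a bounded smooth $\psi$ with nonsingular mean derivative has a root which is weakly continuous on some neighbourhood of the model. We ask how large that neighbourhood can be made.

For location and scatter in $\mathbb R^d$ the known M-functionals fall into two groups. The $t$-functionals are unique and smooth on a weakly open set (Kent and Tyler [14], Dudley *et al.* [8]). Like the other classical M-functionals of scatter, they have breakdown point at most $1/d$ (Maronna [16], Stahel [18]; see also [9, 20]). The S-functionals of Davies [3] also solve (1.1), as Lopuhaä [15] showed, and they can have breakdown point $1/2$. However, they select one of several roots, and their uniqueness theory rests on shape assumptions [19]. Continuity and high breakdown are compatible for functionals that need not solve (1.1); see Davies [4].

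We show that, at the normal model, the bound $1/d$ follows from continuity of an equivariant nondegenerate root. Adding auxiliary scales, preliminary estimates or reweighting steps does not remove it until there are about $d^4/24$ equations. At that size it disappears. We then find the order of the number of equations needed for every radius below $1/2$, apart from the two values $1/3$ and $7/15$ at which the order changes.

Counting equations is the point of view of identification complexity (Frongillo and Kash [10]). There the level sets of a functional are zero sets of equations by definition. For a selected root something of this kind has to be proved, and Lemma 1 does so. Our general lower bound then uses the moment matching in a hidden direction of Diakonikolas, Kane and Stewart [7], with a Hermite expansion as in [6]. Those papers concern expectations known up to a tolerance, whereas (1.1) must hold exactly.

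The general construction borrows two ideas from robust algorithms. One is the separate treatment of a subspace of small dimension [5]. The other is the alternation of coarse spectral estimates with pruning [12]. Here everything must be done by a fixed set of uniquely solvable equations, equivariantly, and for arbitrarily ill-conditioned covariance matrices.

Section 2 recalls Clarke's theorem and Section 3 states the results. The lower bounds are proved in Section 4, and the upper bounds in Sections 5 and 6.

## 2. Conditions W and Theorem 1 of Clarke

Let $\Theta\subset\mathbb R^r$ and let $F_\theta$ be a model distribution. Conditions W of [2] ask for the following:

- $T[F_\theta]=\theta$;
- $\psi$ has continuous partial derivatives for $\tau$ in a compact neighbourhood of $\theta$, and both $\psi$ and $\partial\psi/\partial\tau$ are bounded there;
- $\int(\partial\psi/\partial\tau)(x,\theta)\,dF_\theta(x)$ is nonsingular.

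**CLARKE [2, THEOREM 1].** *Under Conditions W, the root of (1.1) nearest to $\theta$ is weakly continuous throughout some Prohorov neighbourhood of $F_\theta$.*

The proof also shows that this root is locally unique, but it gives no value for the radius. We measure the radius by the total variation distance $d_v(F,G)=\sup_B|F(B)-G(B)|$. A Prohorov ball contains the total variation ball of the same radius, so our lower bounds also apply to Prohorov neighbourhoods.

## 3. Assumptions and main results

Write $\Phi=N(0,I_d)$ and $U(\epsilon,F)=\{G\mid d_v(G,F)<\epsilon\}$. Let $U_\epsilon$ be the union of the sets $U(\epsilon,F)$ over all nonsingular normal $F$. A *system of size $r$* consists of a function $\psi$, a root $T$, and arbitrary maps $\hat\mu,\hat\Sigma$ on $\Theta$ which extract the estimates from the root.

**CONDITIONS R($\epsilon$)**

R0: $\Theta\subset\mathbb R^r$ is open, and $\psi:\mathbb R^d\times\Theta\to\mathbb R^r$ is continuous and is bounded on $\mathbb R^d\times D$ for each compact $D\subset\Theta$;

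R1: $T:U_\epsilon\to\Theta$ is weakly continuous and satisfies (1.1);

R2: at least one of the following holds:

(a) $\int\psi(x,T[\Phi])\psi(x,T[\Phi])'\,d\Phi(x)$ is nonsingular;

(b) for each $G\in U_\epsilon$, some neighbourhood of $T[G]$ contains at most one zero of $K_{\tilde G}$ whenever $d_v(\tilde G,G)$ is small enough;

R3: there is $\beta<\infty$ such that, for all $G\in U(\epsilon,N(\mu,\Sigma))$, the values of $\hat\mu,\hat\Sigma$ at $T[G]$ satisfy
$$\beta^{-1}\Sigma\preceq\hat\Sigma\preceq\beta\Sigma,\qquad(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu)\le\beta .$$

Some condition like R2 is needed, because every functional is a root of $\psi\equiv0$. The constant $\beta$ may depend on $d$. For affine equivariant estimates, R3 therefore says only that they do not break down on $U(\epsilon,\Phi)$.

Call the system *equivariant* if the estimates are affine equivariant and, for every invertible affine map $a$, the equality $T[G]=T[\tilde G]$ implies $T[aG]=T[a\tilde G]$. Here $aG$ is the image of $G$. The second requirement holds whenever the auxiliary parameters have a transformation rule of their own.

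Let $r(\epsilon,d)$ be the least size of a system satisfying R($\epsilon$), and $r_{\rm eq}(\epsilon,d)$ the least size of an equivariant one. The spherical harmonics of degree $k$ form a space of dimension
$$D_k=\binom{d+k-1}{k}-\binom{d+k-3}{k-2}\sim\frac{d^k}{k!}.$$

**THEOREM 1.** *Let $k=4$, $8$ or $12$ according as $\epsilon$ lies in $(0,1/3)$, $(1/3,7/15)$ or $(7/15,1/2)$. There are $c,C>0$ and $d_0$, depending only on $\epsilon$, such that for $d\ge d_0$*
$$\frac{c\,d^k}{(\log d)^{2k}}\le r(\epsilon,d)\le Cd^k,\qquad D_k-1\le r_{\rm eq}(\epsilon,d)\le Cd^k .$$

**THEOREM 2.** (i) *If $d\ge26$ and $\epsilon>1/d$, then $r_{\rm eq}(\epsilon,d)\ge D_4-1$.*

(ii) *If $\epsilon<1/6$, then $r_{\rm eq}(\epsilon,d)\le\binom{d+4}4+\binom{d+2}2$ for every $d$.*

*Hence $r_{\rm eq}(\epsilon,d)\sim d^4/24$ uniformly for $1/d<\epsilon<1/6$.*

The systems constructed for the upper bounds have three further properties. They have at most one root at any distribution. The root and the estimates are defined and weakly continuous on a weakly open set containing $U_\epsilon$, so the empirical versions are strongly consistent at every $G\in U_\epsilon$. Finally, $\beta$ depends only on $\epsilon$.

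The constants in the upper bound of Theorem 1 come from a compactness argument, and we make no claim about computing time.

**COROLLARY.** *Let $d\ge26$ and $\epsilon>1/d$. Suppose an equivariant system of size less than $D_4-1$ satisfies R0, R2 and R3, and $T$ solves (1.1) on $U_\epsilon$. Then $T$ is discontinuous somewhere on $U_\epsilon$, whatever selection functional defines it.*

## 4. Proofs of the lower bounds

Assume R($\epsilon$). Only continuity in total variation will be used. Put $\theta_0=T[\Phi]$, and let $V$ be the span of $1$ and the components of $\psi(\cdot,\theta_0)$. Let $\Lambda=\{G\mid K_G(\theta_0)=0\}$. Let $\Lambda_+$ consist of those $G\in\Lambda$ which dominate a positive multiple of $\Phi$.

**LEMMA 1.** *Let $F$ be nonsingular normal and $G_0,G_1\in\Lambda_+\cap U(\epsilon,F)$. If $T[G_0]=\theta_0$, then $T[G_1]=\theta_0$.*

PROOF OF LEMMA 1. Put $G_s=(1-s)G_0+sG_1$ on $[0,1]$, and keep $G_s$ constant on each side of this interval. The set $\{s\in\mathbb R\mid T[G_s]=\theta_0\}$ is closed and nonempty, so it suffices to show that each of its points $s_0$ is interior. Under R2(b) this is immediate, since $\theta_0$ is a zero of every $K_{G_s}$.

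Under R2(a), put $G_{s,a}=G_s+a'\psi(\cdot,\theta_0)\Phi$. For small $a\in\mathbb R^r$ this is a distribution in $U(\epsilon,F)$. The matrix $C(\tau)=\int\psi(x,\tau)\psi(x,\theta_0)'d\Phi$ is invertible near $\theta_0$. So for $(s,a)$ near $(s_0,0)$, equation (1.1) gives
$$a=-C(\tau)^{-1}K_{G_s}(\tau),\qquad\tau=T[G_{s,a}].$$
The continuous map $(s,a)\mapsto(s,T[G_{s,a}])$ is therefore injective near $(s_0,0)$. By invariance of domain it is open there. Hence for each $s$ near $s_0$ some small $a$ has $T[G_{s,a}]=\theta_0$, and the display forces $a=0$. □

**LEMMA 2.** (i) *Let $F_\lambda=N(0,\Sigma_\lambda)$, $0<\lambda\le1$, be a continuous path of nonsingular normal laws with $F_1=\Phi$. If the least eigenvalue of $\Sigma_\lambda$ tends to $0$ with $\lambda$, then some $U(\epsilon,F_\lambda)$ is disjoint from $\Lambda$.*

(ii) *If the system is equivariant, then $V$ is invariant under the orthogonal group.*

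PROOF OF LEMMA 2. (i) Suppose not. Mixing with $\Phi$ shows that every set $\Lambda_+\cap U(\epsilon,F_\lambda)$ is nonempty. By Lemma 1, $T=\theta_0$ on all of this set or on none of it. A member of the set for one $\lambda$ is a member for all nearby $\lambda$, so the alternative is locally constant. The first case holds at $\lambda=1$, and hence for all $\lambda$. Then R3 gives $\beta^{-1}I\preceq\hat\Sigma(\theta_0)\preceq\beta\Sigma_\lambda$ for all $\lambda$, which is impossible.

(ii) Let $h$ be bounded and orthogonal to $V$ in $L^2(\Phi)$. For small $s$, Lemma 1 gives $T[(1+sh)\Phi]=\theta_0$. By equivariance the same holds for $h\circ O$ when $O$ is orthogonal, so $h\circ O\perp V$. Such $h$ are dense in $V^\perp$, because $V$ consists of bounded functions. □

PROOF OF THEOREM 2(i). Suppose $r+1<D_4$. The spherical harmonics of each degree $j$ form an irreducible space, and $D_j$ increases with $j$. By Lemma 2(ii), the restriction of $V$ to a sphere about the origin therefore involves only harmonics of degree at most $3$. So $\Lambda$ contains every law under which $|x|^2$ is $\chi_d^2$ and, given $|x|$, the direction is symmetric about $0$ with second moment matrix $I/d$.

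Let $\omega$ be uniform on the unit sphere. Put $a=1-(1-\lambda)\omega_1^2$, $\sigma=E(1/a)$ and $F_\lambda=N(0,\sigma\,{\rm diag}(\lambda,1,\dots,1))$. Note that $1\le\sigma\le1+1/(d-3)$. Under $F_\lambda$, the density of $|x|^2$ relative to $\chi^2_d$ at $s$ is
$$E\,(\sigma a)^{-d/2}\exp\{-s((\sigma a)^{-1}-1)/2\}\ge\exp\{-(d/2)E\log(\sigma a)\},$$
by Jensen's inequality. Now $E\log(\sigma a)\le E(1/a-1+\log a)$, and the right side is largest at $\lambda=0$. Hence, for $d\ge26$,
$$\frac d2E\log(\sigma a)\le\frac d2\Big(\frac1{d-3}-\frac1d-\frac3{2d(d+2)}\Big)\le\frac1d .$$
The relative density is thus at least $1-1/d$.

Given $|x|$, the direction under $F_\lambda$ has a density which is a nonincreasing function of $\omega_1^2$. Its second moment matrix is diagonal, with first entry at most $1/d$ and the others at most $1/(d-1)$. Multiply this conditional law by $1-1/d$. Then add symmetric masses at the points $\pm e_i$ to make the second moment matrix $I/d$. Combining these conditional laws with the radial law of $\Phi$ gives $G\in\Lambda$ with $d_v(G,F_\lambda)\le1/d$. This contradicts Lemma 2(i). □

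For Theorem 1 write $k=4n+4$ and define $1/\gamma_n=\sum_{j\le n}\binom{j-1/2}{j}$. Thus
$$\gamma_0=1,\quad\gamma_1=2/3,\quad\gamma_2=8/15,\quad\gamma_3=16/35,$$
and the hypothesis on $\epsilon$ reads $\max(\gamma_{n+1},1/2)<1-\epsilon<\gamma_n$. Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$.

**LEMMA 3.** *Let $0<\alpha<\gamma_n$. For $0<\lambda\le1$ there are laws $Q_\lambda\ge\alpha N(0,\lambda)$, each with bounded density relative to $N(0,1)$, such that $\int h_j\,dQ_\lambda=0$ for $1\le j<k$ and $\sup_{j,\lambda}|\int h_j\,dQ_\lambda|<\infty$.*

PROOF OF LEMMA 3. We first show that
$$\gamma_n\int p^2\,dN(0,\lambda)\le\int p^2\,dN(0,1)\qquad(\deg p\le2n+1,\ 0\le\lambda\le1).\tag{4.1}$$
By parity it suffices to take $p(t)=q(t^2/2)$ or $p(t)=tq(t^2/2)$ with $\deg q\le n$. Put $a=-1/2$ or $a=1/2$ respectively, and work in $L^2$ of the gamma law of shape $a+1$.

The Laguerre polynomials $\ell_j=L_j^a/L_j^a(0)$ are orthogonal, with squared norms $1/\pi_j$ where $\pi_j=\binom{j+a}j$. They satisfy $\ell_j(\lambda s)=\sum_iB_{ji}\ell_i(s)$ with $B_{ji}=\binom ji\lambda^i(1-\lambda)^{j-i}$; see [17, §18.18]. Since $\sum_iB_{ji}=1$, the Cauchy–Schwarz inequality gives $\|q(\lambda\,\cdot)\|^2\le\|q\|^2\max_iR_i$, where
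$$R_i=\sum_{j\le n}\frac{\pi_jB_{ji}}{\pi_i}=\lambda^i\sum_{m\le n-i}\binom{i+a+m}m(1-\lambda)^m .$$
The number $\lambda^{a+1}R_i$ is the probability that a negative binomial variable of index $i+a+1$ is at most $n-i$. So $R_i\le R_0$. For $a=-1/2$ we have $R_0\le1/\gamma_n$. For $a=1/2$ there is an extra factor $\lambda$, and Pascal's rule gives $\lambda R_0\le\sum_{m\le n}\binom{m-1/2}m(1-\lambda)^m\le1/\gamma_n$. This proves (4.1).

Regard $N(0,1)-\alpha N(0,\lambda)$ as a linear functional on polynomials of degree less than $k$. A nonnegative polynomial is a sum of squares, so by (4.1) the functional is positive on every nonzero nonnegative polynomial. It is therefore interior to the convex cone generated by the uniform laws on bounded intervals. By compactness, finitely many intervals serve for all $\lambda\in[0,1]$. Adding the resulting measure to $\alpha N(0,\lambda)$ gives $Q_\lambda$. The last assertion follows from Cramér's inequality $|h_j(t)|\le e^{t^2/4}$ [17, §18.14]. □

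**LEMMA 4.** *If $U(\epsilon,F)$ is disjoint from $\Lambda$, then some $f\in V$ satisfies $f\ge0$ and $\int\min(f,1)\,dF\ge\int f\,d\Phi+\epsilon$.*

PROOF OF LEMMA 4. By separation, some nonzero $h$ in the span of the components of $\psi(\cdot,\theta_0)$ has $\int h\,dG\ge0$ on $U(\epsilon,F)$. Put $g=h-\inf h$. Then $\int g\,dG\ge\int g\,d\Phi>0$ on that ball.

Let $s$ be an upper $\epsilon$-quantile of $g$ under $F$. Move mass just under $\epsilon$ from where $g$ is largest to where it is nearly $0$. In the limit, $\int\min(g,s)\,dF-\epsilon s\ge\int g\,d\Phi$. So $s>0$, and we take $f=g/s$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 1. We may assume $r+1\le d^k$. Norms and inner products refer to $\Phi$. Let $\bar f(x)=\sup\{|f(x)|\mid f\in V,\ \|f\|_1\le1\}$. An Auerbach basis of $V$ shows that $\int\bar f\,d\Phi\le r+1$. Let $\kappa$ be the indicator of $\{\bar f\le d^{k+1}\}$, so that $\int(1-\kappa)\,d\Phi\le1/d$.

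Let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$. For $f\in V$ with $\|f\|_1\le1$,
$$\|\Pi_j(\kappa f)\|_2\le c_j:=\min\{e((k+1)\log d)^{j/2},\ d^{(k+1)/2}\}.$$
The second bound is a bound on $\|\kappa f\|_2$. For the first, take $p=(k+1)\log d$, so that $\|\kappa f\|_{p/(p-1)}\le e$. Then use Hölder's inequality and the hypercontractive inequality $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ on the range of $\Pi_j$ [13, Chapter 5].

Let ${\rm Pr}_j$ be the projection onto $\Pi_j(\kappa V)$. For a unit vector $u$ put
$$X(u)=\sum_{j\ge k}c_j\|{\rm Pr}_j\,h_j(u'\cdot)\|_2 .$$
Fix $\alpha\in(1-\epsilon,\gamma_n)$. Let $P_{u,\lambda}$ have law $Q_\lambda$ along $u$ and be independently standard normal on $u^\perp$. By Parseval's identity and Lemma 3,
$$\Big|\int\kappa f\,d(P_{u,\lambda}-\Phi)\Big|\le CX(u)\qquad(f\in V,\ \|f\|_1\le1,\ 0<\lambda\le1).\tag{4.2}$$

Apply Lemmas 2(i) and 4 to $F_\lambda=N(0,I-(1-\lambda)uu')$. They give some $\lambda$ and some $f$, and necessarily $\|f\|_1\le1$. We have $P_{u,\lambda}\ge\alpha F_\lambda$ and $\kappa f\ge\min(f,1)-(1-\kappa)$. Using (4.2) for $f$ and for $1$, we obtain
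$$\epsilon-(1-\alpha)\le1/d+2CX(u)\quad\text{for every }u.\tag{4.3}$$

Now let $u,v$ be independent and uniform on the sphere. We have $\langle h_j(u'\cdot),h_j(v'\cdot)\rangle=(u'v)^j$. The Cauchy–Schwarz inequality for Hilbert–Schmidt operators therefore gives
$$E\|{\rm Pr}_j\,h_j(u'\cdot)\|_2^2\le\{(r+1)b_j\}^{1/2},\qquad b_j=E(u'v)^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}.$$
So the $j$th term of $EX(u)$ is at most $c_j\{(r+1)b_j\}^{1/4}$.

The terms with $k<j<4k$ tend to $0$ as $d\to\infty$. For $d\ge11$ and $j\ge4k$ we have $b_j\le Cd^{-4k}j^{-5}$, so these terms sum to $O(d^{1/2-k/4})$. By (4.3), the term with $j=k$ is bounded away from $0$ for large $d$. That term is at most $C(\log d)^{k/2}\{(r+1)/d^k\}^{1/4}$, which proves the bound on $r(\epsilon,d)$.

Suppose finally that the system is equivariant and $r+1<D_k$. Then $\kappa$ and $\Pi_k(\kappa V)$ are orthogonally invariant. By irreducibility, $\Pi_k(\kappa V)$ is orthogonal to the homogeneous harmonic polynomials of degree $k$. The component of $h_k(u'\cdot)$ in that space corresponds to the traceless part of $u^{\otimes k}$. Its squared norm is
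$$\prod_{i=0}^{k-1}\frac{d-2+i}{d-2+2i}=1-O(1/d).$$
The term with $j=k$ is then $O(c_kd^{-1/2})$, a contradiction for large $d$. □

## 5. An estimator of Huber type with quartic weights

In this section $t$ ranges over the affine functions on $\mathbb R^d$, and $dt$ is Lebesgue measure on their coefficients. For normal $F$ and $t\ne0$,
$$F\Big\{t^2\le s^2\int t^2dF\Big\}\le2s .\tag{5.1}$$
Indeed, if $\int t^2dF=1$, the density of $t$ on $[-1/2,1/2]$ is at most $1$. To see this, treat standard deviations above and below $0.4$ separately. Taking $s=a/4$ in (5.1) gives
$$\int t^2dG\ge\frac{a^3}{32}\int t^2dF\quad\text{if the measure }G\le F\text{ has mass at least }a.\tag{5.2}$$

Fix $0<c<1$. Let $\Theta_c$ be the open set of pairs $(b,q)$, where $b$ is a quadratic form and $q$ a quartic form in $t$, such that
$$q(t)>0\quad\text{and}\quad g(t):=b(t)-c\sqrt{q(t)}>0\qquad(t\ne0).$$
Define
$$B(x)=\int t(x)^2e^{-g(t)}dt,\qquad A(x)=c\int\frac{t(x)^4}{\sqrt{q(t)}}\,e^{-g(t)}dt,\qquad w=\min(1,B/A).$$
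For a measure $P$ of mass at most $1$, the estimating equations are the identities of forms
$$b(t)=\int wt^2\,dP,\qquad q(t)=\int w^2t^4\,dP.\tag{5.3}$$
These are $\binom{d+2}2+\binom{d+4}4$ equations. They satisfy R0, because $w$ is of order $(1+|x|^2)^{-1}$, locally uniformly on $\Theta_c$.

Let $\hat\mu,\hat\Sigma$ be the mean and covariance of $wP$ after normalization. Equivalently,
$$b(t)=b(1)\{t(\hat\mu)^2+\nabla t'\,\hat\Sigma\,\nabla t\}.\tag{5.4}$$
An affine change of $x$ multiplies $dt$ by a constant, so the construction is equivariant.

For $v:\mathbb R^d\to[0,1]$ with $(1+|x|^2)v\in L^2(P)$, let $\theta_v=(b_v,q_v)$ be the right sides of (5.3) with $v$ in place of $w$. Call $v$ *admissible* if $\theta_v\in\Theta_c$.

**LEMMA 5.** *Equations (5.3) have at most one root. They have a root exactly when an admissible $v$ exists. The set of such $P$ is weakly open, and the root is weakly continuous on it.*

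PROOF OF LEMMA 5. The function $g_v(t)=\int vt^2dP-c\|vt^2\|_{L^2(P)}$ is concave in $v$. So $\mathcal J(v)=\int e^{-g_v(t)}dt$ is convex on the convex set of admissible $v$. Its derivative towards $\tilde v$ is $\int(\tilde v-v)(vA-B)\,dP$, with $A,B$ evaluated at $\theta_v$. Thus $v$ is a minimizer exactly when $v=\min(1,B/A)$ almost everywhere, and roots correspond to minimizers.

If $v,\tilde v$ are minimizers, strict convexity of the exponential gives $g_v=g_{\tilde v}=g_{(v+\tilde v)/2}$. At $t=1$ this is equality in the triangle inequality of $L^2(P)$, so $v$ and $\tilde v$ are proportional. As $g_v(1)=g_{\tilde v}(1)>0$, they are equal.

Choose $\rho$ with $P\{1+|x|^2\ge\rho\}<c^2/4$. For admissible $v$,
$$c\sqrt{q_v}\le b_v\le\rho|t|^2+(c/2)\sqrt{q_v},\qquad b_v\le\sqrt{q_v},$$
so the pairs $\theta_v$ are bounded.

We claim that any limit $(b,q)$ of such pairs, along which $\mathcal J$ is bounded, lies in $\Theta_c$. The limit has $g\ge0$, and $\int e^{-g}dt<\infty$ by Fatou's lemma. Suppose $g(t_0)=0$ with $t_0\ne0$. If $q(t_0)>0$, then $g$ is smooth near its minimum $t_0$. If $q(t_0)=0$, then $b(t_0)=0$ and $0\le g\le b$. In both cases $g(t)\le C|t-t_0|^2$ near $t_0$. By homogeneity $g$ is then bounded on a half-infinite tube about the ray through $t_0$, which contradicts integrability. So $g>0$, and $q\ge b^2>0$. This proves the claim.

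For a minimizing sequence, pass to a subsequence along which $\theta_v$ converges and $(1+|x|^2)v$ converges weakly in $L^2(P)$. By the claim and weak lower semicontinuity of the norm, the limiting $v$ is an admissible minimizer.

Finally, let $P_i\to P$ weakly, and let $w$ be the weight at the root for $P$. The functions $wt^2$ are bounded and continuous. So for large $i$ the weight $w$ is admissible for $P_i$ with bounded $\mathcal J$, and the same $\rho$ serves. By the claim, the roots for $P_i$ stay in a compact subset of $\Theta_c$. Every limit point is a root for $P$, and uniqueness gives convergence. □

**LEMMA 6.** *Let $F$ be nonsingular normal, and let $G\le P$ be a nonzero measure with $G\le F$. Suppose $\int t^2dG\ge c_1(\int t^4dG)^{1/2}$ for all $t$, where $c_1>c$. Then (5.3) has a root, and*
$$b(t)\ge\frac{(c_1-c)^6}{32}\int t^2dF,\qquad P\{t^2\ge b(t)/2\}\ge c^2/4 .$$
*If $P-G$ has mass at most $\epsilon<c^2$, then also $b(t)\le(1-\sqrt\epsilon/c)^{-1}\int t^2dF$.*

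PROOF OF LEMMA 6. The function $dG/dP$ is admissible, so the root exists. Since $\int wt^4dG\le\sqrt{q(t)}\,(\int t^4dG)^{1/2}$, we have $\int wA\,dG\le(c/c_1)\int B\,dG$. Minkowski's inequality gives $\|B\|_{L^2(G)}\le c_1^{-1}\int B\,dG$. Also $B=wA$ wherever $w<1$. Therefore
$$(1-c/c_1)\int B\,dG\le\int_{\{w=1\}}B\,dG\le c_1^{-1}G\{w=1\}^{1/2}\int B\,dG.$$
So $G\{w=1\}\ge(c_1-c)^2$, and (5.2) gives the first bound.

The other two bounds follow from $c\sqrt q\le b$ and the inequalities
$$b\le b/2+\sqrt q\,P\{wt^2\ge b/2\}^{1/2},\qquad b\le\int t^2dF+\sqrt{\epsilon q}.\qquad\square$$

PROOF OF THEOREM 2(ii). Take $c^2=1/6$. For $P\in U(\epsilon,F)$ let $G=P\wedge F$. Normalize $\int t^2dF=1$, so that $\int t^4dF\le3$. Put $x=\int t^2dG$ and $y=\int t^4dG$. Two uses of the Cauchy–Schwarz inequality give
$$1\le x+\sqrt{\epsilon(3-y)}\le\sqrt{3(x^2/y+\epsilon)}.$$
So Lemma 6 applies with $c_1^2=1/3-\epsilon$. It bounds $b(t)/\int t^2dF$ above and below by positive constants depending only on $\epsilon$. By (5.4) this gives R3. Lemma 5 gives R1 and R2(b). □

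For gross errors $P=(1-\epsilon)F+\epsilon Q$, one may take $c=1/2$ and $G=(1-\epsilon)F$. Lemma 6 then bounds the bias, independently of $d$, for every $\epsilon<1/4$.

## 6. Proof of the upper bound in Theorem 1

For small $c$, the estimator of Section 5 never underestimates the scatter by more than a constant factor, even when $\epsilon$ is near $1/2$. We add equations which detect the directions in which it overestimates. Mass lying far out in those directions is then removed, and the procedure is repeated a bounded number of times.

Fix $\alpha$ with $\max(\gamma_{n+1},1/2)<\alpha<1-\epsilon$, and put $\delta=(1-\epsilon-\alpha)/3$. Take $c=1/1000$, $c_1=1/500$ and $C_0=32(c_1-c)^{-6}$. Say that $P$ *covers $a$ of $F$* if $P\wedge F$ has mass at least $a$. By (5.2), the first part of Lemma 6 applies whenever $P$ covers $1/2$ of $F$.

Let $\mathcal P$ be the set of nonzero measures of mass at most $1$ on the ball $|z|^2\le2C_0d/\delta$. Call $(P,F)$ a *standard pair* if

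- $F=N(\mu,\Sigma)$ is nonsingular, with $\Sigma+\mu\mu'\preceq C_0I$;
- $P\in\mathcal P$ covers $\alpha+\delta$ of $F$.

Tensors carry the Euclidean (Frobenius) norm. Constants $C$ depend only on $\epsilon$.

### 6.1. A preliminary covariance matrix

Regard $y=zz'$ as a vector. For a symmetric operator $S$ on the space of such vectors, put $\Pi=\pi(S)$. Here $\pi(s)=0$ for $s\le1$ and $\pi(s)=\min(1,\log s)$ for $s>1$. Obtain $M$ from $S$ in the same way, using the function $\pi(s)/s$. Consider the following equations for $S$ and a symmetric $d\times d$ matrix $\Omega$:
$$S=\int\frac{y\otimes y}{1+\langle y,My\rangle/32}\,dP,\qquad\int\frac{\Pi y-\Omega}{(1+\|\Pi y-\Omega\|^2)^{1/2}}\,dP=0.\tag{6.1}$$

**LEMMA 7.** *On $\mathcal P$, equations (6.1) have a unique root, which is weakly continuous. For a standard pair, $\|\Omega-\Sigma\|\le C$.*

PROOF OF LEMMA 7. The right side of the first equation is bounded and continuous in $S$, so Brouwer's theorem gives a solution.

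For uniqueness, put $S(a)=\int e^{a}\,y\otimes y\,dP$ for bounded functions $a$. By the Cauchy–Binet formula and Hölder's inequality, the log determinant of any compression of $S(a)$ is convex in $a$. Let $\lambda_i$ be the eigenvalues of $S(a)$. Maximizing over subspaces shows that $\sum_i(\log\lambda_i-s)_+$ is convex in $a$ for each $s$. Put $f(\lambda)=\int_0^1(\log\lambda-s)_+ds$, so that $f'(\lambda)=\pi(\lambda)/\lambda$. Then
$$\tfrac1{32}\,{\rm tr}\,f(S(a))+\int(e^a-a)\,dP$$
is strictly convex in $a$. Every solution $S$ makes $a=-\log(1+\langle y,My\rangle/32)$ a critical point. So $S$ is unique.

The second equation says that $\Omega$ minimizes the strictly convex, coercive function $\int(1+\|\Pi y-\Omega\|^2)^{1/2}dP$. Both $S$ and $\Omega$ are bounded over $\mathcal P$, so uniqueness implies continuity.

Now take a standard pair. Put $\bar y=\Sigma+\mu\mu'$ and $v=6C_0^2$, so that ${\rm Var}_F\langle X,y\rangle\le v\|X\|^2$ for symmetric $X$. We have $M\preceq\Pi\preceq I$, and (6.1) gives ${\rm tr}\,\Pi={\rm tr}\,MS\le32$.

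Let $p=\langle\bar y,M\bar y\rangle$. By Markov's inequality, $\langle y-\bar y,M(y-\bar y)\rangle\le128v$ on a set of $(P\wedge F)$-mass at least $1/4$. On this set the first denominator in (6.1) is at most $1+8v+p/16$. Integrating $\langle X,y\rangle^2\ge\langle X,\bar y\rangle^2/2-\langle X,y-\bar y\rangle^2$ over the set gives
$$\langle X,\bar y\rangle^2\le8v\|X\|^2+(8+64v+p/2)\langle X,SX\rangle .$$
For $X=M\bar y$, both $\|X\|^2$ and $\langle X,SX\rangle$ are at most $p$. Hence $p\le16+144v$. For $X=(I-\Pi)\bar y$ we have $\langle X,\bar y\rangle\ge\|X\|^2$ and $\langle X,SX\rangle\le e\|X\|^2$. Hence $\|(I-\Pi)\bar y\|\le C$.

Finally, compare the values of the minimized function at $\Omega$ and at $\Pi\bar y$. Its integrand is $1$-Lipschitz, and $P-P\wedge F$ has mass at most $1-\alpha$. So
$$(2\alpha-1)\|\Omega-\Pi\bar y\|\le1+2\int\|\Pi(y-\bar y)\|\,dF\le1+2\sqrt{32v}.$$
Since $\|\mu\mu'\|\le C_0$, the lemma follows. □

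### 6.2. Detecting directions of small variance

Define symmetric tensors $H_j(z)$ by
$$\exp(u'z-u'\Omega u/2)=\sum_j\langle H_j(z),u^{\otimes j}\rangle/j!.$$
For a standard pair, the left side is the product of $e^{u'\mu}$, $e^{u'(\Sigma-\Omega)u/2}$ and the generating function of the Hermite tensors of $F$. By Lemma 7, some constant $C_1\ge1$ bounds $|\mu|$, $\|\Sigma\|_{\rm op}^{1/2}$ and $\|\Sigma-\Omega\|^{1/2}$. For any tensor $X$ of order $j$ it follows that
$$\|\langle X,H_j\rangle\|_{L^2(F)}\le C_1^j\|X\|\sum_{a+b+2e=j}\frac{j!}{\sqrt{a!}\;b!\,e!\,2^e}\le(3C_1)^j\sqrt{j!}\,\|X\|.\tag{6.2}$$
The last step uses $2^ee!\ge\sqrt{(2e)!}$ and the multinomial theorem.

Put $\rho=6C_1$, and let $J$ be an integer to be chosen. For a matrix $0\preceq L\preceq I$, let $\phi_L(z)$ be the vector with blocks
$$\frac{(L^{\otimes j}\otimes I^{\otimes l})H_{j+l}(z)}{\rho^{j+l}\sqrt{(j+l)!}},\qquad0\le j\le J,\quad0\le l\le k .$$
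By (6.2), $\|\langle m,\phi_L\rangle\|_{L^2(F)}\le2\|m\|$ for standard pairs, whatever the value of $J$.

Start from $L_1=0$. For $i=1,\dots,J$, define $m_i$ by
$$m_i=\int w_i\,\phi_{L_i}\,dP,\qquad w_i=\min\{1,(1-\delta^2\langle m_i,\phi_{L_i}\rangle)_+\}.\tag{6.3}$$
Write $m_{i,jl}$ for its blocks, and $m_{i,jl}(u)$ for their contraction with $u$ in the last index. Define the symmetric matrix $\Gamma_i$, and then $L_{i+1}$, by
$$u'\Gamma_iu=\sum_{j\ge0,\,l\ge1}\|m_{i,jl}(u)\|^2+|L_i\Omega u|^2,$$
$$L_{i+1}=L_i+\Big[\frac{(I-L_i)\Gamma_i(I-L_i)}{1+\|\Gamma_i\|_{\rm op}}-\frac IJ\Big]_+ .$$
Here $[\,\cdot\,]_+$ is the positive part of a symmetric matrix.

For $P\in\mathcal P$, equation (6.3) has a root by Brouwer's theorem. The root is unique because $m_i-\int w_i\phi_{L_i}dP$ is strongly monotone in $m_i$. Moreover
$$\|m_i\|^2=\int w_i\langle m_i,\phi_{L_i}\rangle\,dP\le1/(4\delta^2),$$
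so the root is also weakly continuous. For a standard pair, $\int(1-w_i)\,dF\le2\delta^2\|m_i\|\le\delta$. Thus $w_iP$ covers $\alpha$ of $F$.

The increment $L_{i+1}-L_i$ lies between $0$ and $(I-L_i)^2$, so $0\preceq L_i\preceq I$ throughout. Its rank is at most ${\rm rank}\,L_i+J/(4\delta^2)$, because the first part of $\Gamma_i$ has trace at most $\|m_i\|^2$. Hence
$${\rm rank}\,L_i\le2^JJ/\delta^2.\tag{6.4}$$
For a unit vector $u$, the numbers $u'(L_{i+1}-L_i)u$ sum to at most $1$. For a standard pair $\|\Gamma_i\|_{\rm op}\le C$, so some $i\le J$ has
$$u'(I-L_i)\Gamma_i(I-L_i)u\le C/J.\tag{6.5}$$

Put $\vartheta(P)=(\Omega,m_1,\dots,m_J)$ and fix $0<\eta\le1$. Consider the triples $(\vartheta(P),u,s)$ with $(P,F)$ standard, $|u|=1$ and $s^2\le C_0$. Let $\mathcal X_0$ be the set of those arising with $\int(u'z-s)^2dF\le1/J$. Let $\mathcal X_1$ be the set of those arising with $\int(u'z-s)^2dF\ge\eta$. Both sets are nonempty, bounded and orthogonally invariant.

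**LEMMA 8.** *For some $J$ depending only on $\epsilon$ and $\eta$, the closures of $\mathcal X_0$ and $\mathcal X_1$ are disjoint in every dimension.*

PROOF OF LEMMA 8. Suppose that for every $J$ the closures meet in some dimension. For each $J$ we can then take a triple from each set, as close together as we please.

For the triple from $\mathcal X_0$, choose $i$ as in (6.5). Put $u_1=L_iu$, $u_2=u-u_1$ and $\sigma_{ab}=u_a'\Omega u_b$. Let $\nu_J$ be the image of $w_iP$ under $(Y,Z)=(u_1'z,u_2'z)$. For $j\le J$ and $l\le k$, equation (6.3) gives
$$\int\langle H_{j+l},u_1^{\otimes j}\otimes u_2^{\otimes l}\rangle\,w_i\,dP=\rho^{j+l}\sqrt{(j+l)!}\;\langle m_{i,jl},u^{\otimes j}\otimes u_2^{\otimes l}\rangle.\tag{6.6}$$
The inner product on the left is $j!\,l!$ times the coefficient of $a^jb^l$ in
$$\exp\{aY+bZ-(a^2\sigma_{11}+2ab\sigma_{12}+b^2\sigma_{22})/2\}.$$

Define $\nu_J^*$ in the same way from the triple in $\mathcal X_1$, with the same $i$. The matrices $L_i,\Gamma_i$ are continuous in $\vartheta$. We may therefore take the triples so close that (6.5) holds for both, with a larger $C$. We may also arrange that $s$, the $\sigma_{ab}$ and the right sides of (6.6) differ by at most $1/J$.

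By (6.6) and induction on the degree, each moment $\int Y^jZ^ld\nu_J$ with $l\le k$ is bounded as $J\to\infty$. Pass to a subsequence along which these moments, $s$ and the $\sigma_{ab}$ converge, and along which $\nu_J\to\nu$ and $\nu_J^*\to\nu^*$ weakly.

Inverting (6.6) for $l=0$ gives $|\int Y^jd\nu_J|\le C^j\sqrt{j!}$ for $j\le J$. So $Y$ has the same moments under $\nu$ and $\nu^*$, and its moment generating function is finite. Its two marginal laws therefore coincide, and polynomials are dense in their $L^2$ space.

By (6.5), $\sigma_{12}\to0$, and the right side of (6.6) tends to $0$ when $l\ge1$. The case $j=0$, $l=2$ shows that $\sigma^2=\lim\sigma_{22}$ is nonnegative. Let $g_l$ be the moments of $N(0,\sigma^2)$. The limiting generating function factorizes, so
$$\lim\int Y^jZ^l\,d\nu_J=g_l\int Y^jd\nu\qquad(j\ge0,\ l\le k).$$
For $l<k$ the limit equals $\int Y^jZ^ld\nu$, by uniform integrability. For $l=k$, Fatou's lemma gives $\int p(Y)^2Z^kd\nu\le g_k\int p(Y)^2d\nu$ for every polynomial $p$. By density of the polynomials, the conditional moments under $\nu$ satisfy
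$$E(Z^k\mid Y)\le g_k,\qquad E(Z^l\mid Y)=g_l\quad(l<k).\tag{6.7}$$
The same holds under $\nu^*$.

In both sequences, $w_iP$ covers $\alpha$ of the corresponding $F$. Use Chebyshev's inequality for the first sequence and (5.1) for the second. The portmanteau theorem then gives
$$\nu\{Y+Z=s\}\ge\alpha,\qquad\nu^*\{Y+Z=s\}\le1-\alpha.\tag{6.8}$$

If $\sigma=0$, then $Z=0$ under both measures. The two masses in (6.8) are then equal, which contradicts $\alpha>1/2$.

If $\sigma>0$, put $Q(x)=\sum_{j\le k/2}h_j(x)^2$. Apply (6.7) to the square of $\sum_{j\le k/2}h_j(x)h_j(Z/\sigma)$, whose coefficient of $Z^k$ is nonnegative. This shows that, given $Y$, the mass of $Z/\sigma$ at any point $x$ is at most $1/Q(x)$. With $\xi=x^2$, the values of $Q$ for $k=4,8,12$ are
$$\frac32+\frac{\xi^2}2,\qquad\frac{15}8+\frac{\xi^2\{(\xi-4)^2+14\}}{24},\qquad\frac{35}{16}+\frac{\xi^2\{(\xi^2-12\xi+35)^2+11\xi^2+350\}}{720}.$$
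Hence $\nu\{Y+Z=s\}\le\gamma_{n+1}<\alpha$, which again contradicts (6.8). □

### 6.3. The complete system

Put $c_2=c^2/(8C_0)$, $n_0=\lceil2/c_2\rceil$ and $\eta=\delta/n_0$. Take $J$ from Lemma 8. The function
$$\Delta=\frac{{\rm dist}(\cdot,\mathcal X_1)}{{\rm dist}(\cdot,\mathcal X_0)+{\rm dist}(\cdot,\mathcal X_1)}$$
is continuous and orthogonally invariant. It equals $1$ on $\mathcal X_0$ and $0$ on $\mathcal X_1$.

Given $G$, put $P_1=G$. For $j=1,\dots,n_0$ carry out the following steps.

1. Solve (5.3) for $P_j$, obtaining $\hat\mu_j,\hat\Sigma_j$. Put $z=\hat\Sigma_j^{-1/2}(x-\hat\mu_j)$.

2. Multiply $P_j$ by $\min\{1,(2-\delta|z|^2/(C_0d))_+\}$ and express it in the coordinate $z$. The result lies in $\mathcal P$; it is nonzero because the weighted mean of $|z|^2$ is $d$. Solve (6.1) and (6.3) for it, obtaining $\vartheta_j$.

3. Put $a_j=\max_{u,s}\Delta(\vartheta_j,u,s)$ and $P_{j+1}=(1-f_j)P_j$, where
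$$f_j=a_j\,\frac{\iint\min\{1,(u'z-s)^2\}\,\Delta(\vartheta_j,u,s)\,du\,ds}{\iint\Delta(\vartheta_j,u,s)\,du\,ds}.$$
Here $u$ ranges over the unit sphere, $s^2\le C_0$, and $f_j=0$ if $a_j=0$. Since $0\le f_j\le a_j$, the function $f_j$ is continuous in $(z,\vartheta_j)$.

Let $\hat\mu,\hat\Sigma$ be the averages of the $\hat\mu_j,\hat\Sigma_j$ with weights proportional to $1-a_j$. Define them arbitrarily if every $a_j=1$.

*Bias.* Let $G\in U(\epsilon,F)$ with $F=N(\mu,\Sigma)$. We show by induction that $P_j$ covers $\alpha+3\delta-(j-1)\eta\ge\alpha+2\delta$ of $F$. This is clear for $j=1$.

If it holds for $j$, Lemma 6 gives a root in step 1 with $b(t)\ge C_0^{-1}\int t^2dF$. By (5.4), $\int zz'\,dF\preceq C_0I$. By Markov's inequality, step 2 then removes $F$-mass at most $\delta$, and so produces a standard pair. Wherever $\Delta(\vartheta_j,u,s)>0$ we have $\int(u'z-s)^2dF<\eta$. Hence $\int f_j\,dF\le\eta$, which completes the induction.

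For unit $u$ we have $b(u'z-s)\ge b(1)\ge1/C_0$. The second bound in Lemma 6 therefore gives $\int f_j\,dP_j\ge c_2a_j$. The total mass removed is at most $1$, so $\sum a_j\le n_0/2$.

If $a_j<1$, then no triple $(\vartheta_j,u,s)$ lies in $\mathcal X_0$. Taking $s=\int u'z\,dF$ shows that ${\rm Var}_F(u'z)>1/J$ for every unit $u$. Thus every round of positive weight satisfies
$$J^{-1}\hat\Sigma_j\preceq\Sigma\preceq C_0\hat\Sigma_j,\qquad(\mu-\hat\mu_j)'\hat\Sigma_j^{-1}(\mu-\hat\mu_j)\le C_0 .$$
By convexity, R3 holds with $\beta=C_0J$.

*Number of equations.* Each of (5.3) and (6.1) has $O(d^4)$ equations. The vectors $m_i$ have too many coordinates, and we compress them as follows.

Let $\mathcal V_p$ be the union of the spaces $\bigoplus_{j\le J,\,l\le k}E^{\otimes j}\otimes(\mathbb R^d)^{\otimes l}$ over subspaces $E\subset\mathbb R^d$ of dimension at most $p$. By (6.4), there is $p$ depending only on $\epsilon$ such that $\phi_{L_i}$ takes its values in one of these spaces.

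The closed cone $\mathcal V_{2p}$ is the image of a vector bundle over a Grassmannian, of total dimension $r_0\le Cd^k$. Its unit vectors form a smooth image of a compact manifold of dimension $r_0-1$. So a generic linear map $\Xi$ into $\mathbb R^{r_0}$ is bounded away from $0$ on them. Since $\mathcal V_p-\mathcal V_p\subset\mathcal V_{2p}$, the restriction of $\Xi$ to $\mathcal V_p$ has a Lipschitz inverse. Extend this inverse to a Lipschitz map $\Xi^-$ on $\mathbb R^{r_0}$.

Replace (6.3) by the $r_0$ equations $\xi_i=\Xi\int w_i\phi_{L_i}dP$, and read $m_i=\Xi^-\xi_i$ everywhere. Once the earlier equations hold, the integral lies in $\mathcal V_p$ for every value of $\xi_i$. The new equations are therefore equivalent to (6.3). There are $n_0J$ such blocks, so the total size is at most $Cd^k$.

*Remaining conditions.* Stack the equations of all the rounds. The parameter space is a product of copies of $\Theta_c$ and Euclidean spaces. Each equation is the $G$-integral of a continuous function of $x$ and the parameters. This function is bounded in $x$, locally uniformly in the parameters, so R0 holds.

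The system is block triangular, and each block has at most one root when the earlier blocks are solved. So the whole system has at most one root, which gives R2(b). If $G_i\to G$ weakly and the earlier roots converge, then the measures passed to the next block converge weakly. By induction, the root exists and is continuous on a weakly open set containing $U_\epsilon$. The estimates are continuous on the open subset where $\sum a_j<n_0$, which also contains $U_\epsilon$.

An affine map of the data leaves the weights in step 1 unchanged. It replaces $z$ by $Oz$, where $O$ is an orthogonal matrix determined by the map and $\hat\Sigma_j$. Equations (6.1) and (6.3) commute with $O$, and $\Delta$ is invariant. So the estimates are equivariant, and the new root is determined by the old root and the map. This completes the proof of Theorem 1. □

The Corollary restates Theorem 2(i). As an example, consider the S-functional of location and scatter based on Tukey's bisquare, tuned to breakdown point $1/2$. It solves $d(d+3)/2$ equations with bounded continuous $\psi$ [15]. At $\Phi$ the components of $\psi$ reduce to nonzero radial multiples of independent spherical harmonics of degrees $0$, $1$ and $2$, so R2(a) holds. Hence, for $d\ge26$ and $1/d<\epsilon<1/2$, no equivariant choice of root of these equations is both weakly continuous and of bounded bias on $U(\epsilon,\Phi)$.
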